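# Doubly robust learning of treatment regimes with the regret of Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Q-learning estimates an optimal treatment regime with regret of order $1/n$ when its outcome model is correct, but can be inconsistent otherwise. Doubly robust value search survives a wrong outcome model, but its regret is typically of order $n^{-2/3}$ even when both working models are correct. We determine how far the two guarantees can be combined. We allow any fixed number of stages and any class of regimes of finite VC dimension that contains the Q-learning regime and its limit. We assume bounded outcomes, strict positivity, root-$n$ working-model fits, and a margin condition on the limit of the fitted treatment contrasts.

We construct a learner with two properties. If the outcome model is correct, its expected regret is that of Q-learning up to $o(1/n)$, whatever the propensity model. If the propensity model is correct, its expected regret exceeds that of value search by at most an explicit term of order $(\log n/n)^{2/3}$, whatever the outcome model. This price is locally minimax, including its constant. It is also optimal instance by instance: whenever our learner pays it, every competitor with regret $O(1/n)$ at a matching correctly specified law pays as much, to first order, at a law with asymptotically the same regime comparisons.

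**Keywords:** Double robustness; Dynamic treatment regime; Individualized treatment rule; Q-learning; Regret

## 1 Introduction

Patients differ in their response to treatment, and a treatment regime uses each patient's history to choose among the options. With one decision point, a regime is an individualized treatment rule. A regime learned from data is judged by its regret, the mean outcome lost relative to the best regime in a prescribed class.

Two families of methods dominate practice. Q-learning fits outcome regressions and recommends the treatment with the larger fitted mean (Murphy, 2005; Qian and Murphy, 2011). Value search maximizes an estimate of the mean outcome over the class (Zhao et al., 2012; Kitagawa and Tetenov, 2018). It is often based on the augmented inverse-probability weighted (AIPW) estimator, which is doubly robust (Zhang et al., 2012, 2013; Athey and Wager, 2021).

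Pan and Zhao (2021) sought to make doubly robust value search more efficient. They fit the outcome model to minimize the variance of each rule's estimated value, an idea developed further by Zhang et al. (2025). Their theory concerns value estimation at one stage, and they leave several stages as future work. In their simulations, Q-learning still produces the best rules when its model is correct.

This gap is one of rates, so variance reduction does not close it. Value search obeys cube-root asymptotics (Kim and Pollard, 1990), whereas a correct parametric regression gives regret of order $1/n$. Hu et al. (2022) and Elmachtoub et al. (2023) study the same tension in contextual optimization. Efficiency results for learned rules are available within a correct model for the rule or the contrast (Bennett and Kallus, 2020; Mo and Liu, 2022), and for smooth randomized rules (Fang et al., 2026). They leave open whether a doubly robust learner can match Q-learning, and at what cost.

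This article makes three contributions, under Conditions (C1)–(C3) of Section 3.

1. We give a multi-stage learner that matches Q-learning up to $o(1/n)$ under a correct outcome model, and value search up to $O\{(\log n/n)^{2/3}\}$ under a correct propensity model. Only the usual Q-learning fit is needed, with no regime-specific outcome models.
2. We show that any first-order loss of this learner relative to value search is forced by the requirement to match Q-learning. This holds for outcome misspecification of any size, with no margin condition on the true treatment effects.
3. We find the exact local minimax price along the whole trade-off between the rates $n^{-2/3}$ and $n^{-1}$.

Several ingredients are classical. Compromises between efficiency and robustness are studied by Bickel (1984). Logarithmic costs of adaptation, and the change-of-measure argument behind them, appear in Brown and Low (1996) and Lepski and Spokoiny (1997). Retaining a baseline policy until the data contradict it is the idea of safe policy improvement (Thomas et al., 2015). To our knowledge, the three results above are new. The main step shows that whenever our specification test lacks power, the true regime comparisons can be reproduced by a law too close to a correctly specified one for any efficient learner to react.

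Section 2 describes the method, Section 3 states the theory, and Section 4 evaluates the price in an example. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Method

### 2.1 Background and preliminaries

We observe $n$ independent copies of $Z=(X_1,A_1,Y_1,\dots,X_T,A_T,Y_T)$ with law $P$. At stage $t$, $X_t$ contains covariates, $A_t\in\{-1,1\}$ is the treatment and $Y_t$ is the outcome. Let $\mathcal F_t$ be generated by everything preceding $A_t$, and let $H_t=(X_1,A_1,\dots,X_t)$. An interim outcome used for tailoring is also recorded among later covariates.

A regime $d=(d_1,\dots,d_T)$ assigns treatment $d_t(H_t)$ at stage $t$. Under consistency, positivity and sequential ignorability, its value is
$$
V_P(d)=E\sum_{t=1}^T Y_t\prod_{j\le t}\frac{I\{A_j=d_j(H_j)\}}{P(A_j\mid\mathcal F_j)} .
$$
For a class $\mathcal D$, the regret is $R_P(d)=\sup_{d'\in\mathcal D}V_P(d')-V_P(d)$. A *learner* $\tilde d$ is a possibly randomized map from the data to $\mathcal D$. Its expected regret is $\mathcal R_P(\tilde d)=E\,R_P(\tilde d)$, with the data drawn from $P$.

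A working pair $\theta=(Q,\pi)$ consists of functions $Q_t(H_t,a)$ and treatment probabilities $\pi_t(a,H_t)$. Put $M_t=\max_aQ_t(H_t,a)$ and $M_{T+1}=0$. Let $d^\theta$ choose the maximizing treatment, with ties resolved in favor of $1$. Define
$$
e_t=Y_t+M_{t+1}-Q_t(H_t,A_t),\qquad
w^d_t=\prod_{j\le t}\frac{I\{A_j=d_j(H_j)\}}{\pi_j(A_j,H_j)},\qquad w_0^d=1 .
$$
The *propensity model is correct* if $P(A_t=a\mid\mathcal F_t)=\pi_t(a,H_t)$ for all $t$ and $a$. The *outcome model is correct* if $E(e_t\mid\mathcal F_t,A_t)=0$ for all $t$, which means that the $Q_t$ are the optimal Q-functions.

Two quantities drive the analysis:
$$
\ell_d=\sum_t w^d_{t-1}\big[M_t-Q_t\{H_t,d_t(H_t)\}\big],\qquad
\xi_{d,t}=(w_t^d-w_t^{d^\theta})\,e_t .
$$
The first is nonnegative and measures the loss from using $d$ according to the working model. The second is the residual correction to that prediction. The AIPW score $f_d=M_1+\sum_tw_t^de_t-\ell_d$ satisfies
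$$
f_d-f_{d^\theta}=\sum_t\xi_{d,t}-\ell_d. \tag{1}
$$

For a vector such as $\xi_d=(\xi_{d,1},\dots,\xi_{d,T})$, write
$$
P\psi=\sum_tP\psi_t,\qquad \langle\psi,\psi'\rangle_P=\sum_tP(\psi_t\psi'_t),\qquad \|\psi\|_P^2=\langle\psi,\psi\rangle_P.
$$
The empirical versions are $\mathbb P_n\psi$ and $\|\psi\|_n$. The following facts are standard; for the regret decomposition see Murphy (2005).

**Lemma 1.** *Suppose that the outcomes and $Q$ are bounded, and that the true and working propensities are at least $\kappa>0$.*

*(a) If the propensity model is correct, then $Pf_d=V_P(d)$.*

*(b) If the outcome model is correct, then the $\xi_{d,t}$ are martingale differences, and*
$$
\kappa^TP\ell_d\le V_P(d^\theta)-V_P(d)\le\kappa^{-T}P\ell_d .
$$

### 2.2 The proposed learner

Fit $\hat\theta=(\hat Q,\hat\pi)$ on the whole sample, and use hats for quantities evaluated at $\hat\theta$. The Q-learning regime is $\hat d^Q=d^{\hat\theta}$. The value-search regime $\hat d^V$ maximizes $\hat V(d)=\mathbb P_n\hat f_d$ over $\mathcal D$.

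Fix $\alpha\in(0,1/3]$; the main choice is $\alpha=1/3$. Put
$$
L=\log n,\qquad r_n=(L/n)^{2/3},\qquad \eta_n=1/\log L .
$$
We measure how much the residuals must be reweighted before the fitted model agrees with the data about every regime:
$$
J_n=\min\Big\{\sum_{i,t}u_{it}^2:\ \Big|\frac1n\sum_{i,t}(1-u_{it})\hat\xi_{d,t}(Z_i)\Big|\le\eta_n(r_n+\mathbb P_n\hat\ell_d)\ \text{ for all }d\in\mathcal D\Big\}. \tag{2}
$$
This is a Euclidean likelihood statistic (Owen, 2001) with approximate balance constraints (Zubizarreta, 2015). The tolerance is tightest for regimes that the model regards as nearly optimal. Problem (2) is a convex quadratic program, and checking its constraints requires two weighted value searches.

The proposed learner is
$$
\hat d=\begin{cases}
\hat d^Q,&\text{if } J_n\le(2\alpha+\eta_n)\log n\ \text{ and }\ \max_{d\in\mathcal D}\hat V(d)-\hat V(\hat d^Q)\le n^{-1/2},\\
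\hat d^V,&\text{otherwise.}
\end{cases} \tag{3}
$$
The second requirement is a safeguard for laws that violate the margin condition below.

## 3 Theoretical results

We use the following conditions, with fixed constants $v$, $\kappa$ and $K$.

**(C1)** At each stage, the rules used by $\mathcal D$ have VC dimension at most $v$, and $\hat d^Q\in\mathcal D$. The outcomes and $\hat Q$ are bounded in absolute value by $K$. The true and fitted propensities are at least $\kappa$.

**(C2)** There is a nonrandom $\theta=(Q,\pi)$, obeying the same bounds, such that $\delta=\|\hat\theta-\theta\|_\infty$ satisfies $P^n(\sqrt n\,\delta>x)\le Ke^{-x/K}$ for all $x>0$.

**(C3)** We have $d^\theta\in\mathcal D$, and $\Delta=\min_t|Q_t(H_t,1)-Q_t(H_t,-1)|$ satisfies $P(\Delta\le b)\le Kb$ for all $b>0$.

We also assume the usual measurability of suprema. Correctness of a working model refers to the limit $\theta$.

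Condition (C2) does not require correctness. It holds for linear Q-learning by least squares with bounded features, nonsingular design moments, and coefficients restricted to a sufficiently large ball. The propensities may be known, or fitted by logistic regression under the same design conditions. Condition (C3) concerns the limiting *fitted* contrasts. For linear models and linear rules, it holds when these contrasts have bounded densities.

Throughout, $C$ depends only on $(T,v,\kappa,K,\alpha)$. Statements are for large $n$. All $o(\cdot)$ terms are uniform over laws satisfying the stated conditions with the same constants, so $P$ may change with $n$.

**Theorem 1** (Correct outcome model). *Assume (C1)–(C3) and that the outcome model is correct. Whether or not the propensity model is correct,*
$$
P^n(\hat d\ne\hat d^Q)\le n^{-\alpha}L^{-2},\qquad
\mathcal R_P(\hat d)=\mathcal R_P(\hat d^Q)+o(n^{-2/3-\alpha}),\qquad
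\mathcal R_P(\hat d^Q)\le C/n .
$$
*For $\alpha=1/3$, the two expected regrets differ by $o(1/n)$.*

Define the *price*
$$
\omega_n(P)=\sup_{d\in\mathcal D}\Big\{\Big(\frac{2\alpha\log n}{n}\Big)^{1/2}\|\xi_d\|_P-P\ell_d\Big\}. \tag{4}
$$

**Theorem 2** (Correct propensity model). *Assume (C1), (C2) and that the propensity model is correct.*

*(a) $\mathcal R_P(\hat d)\le Cn^{-1/2}$.*

*(b) If (C3) also holds, then $0\le\omega_n(P)\le Cr_n$ and*
$$
\mathcal R_P(\hat d)\le\max\{\mathcal R_P(\hat d^V),\ \omega_n(P)\}+o(r_n).
$$
*Moreover, $P^n\{\hat d\ne\hat d^V,\ R_P(\hat d^Q)>Cr_n\}\le Cn^{-2}$.*

**Remark 1.** Theorem 2 requires no smoothness or margin condition on the true treatment effects, and the globally optimal regime need not belong to $\mathcal D$. Where the regret of Q-learning stays away from zero, $\hat d$ equals value search with probability tending to one.

We next compare $\hat d$ with all other learners. Let the propensity model be correct at $P$. Call $P^\circ$ a *companion* of $P$ if it has the following properties:

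- It gives $(H_T,A_T)$ the same law as $P$, and its outcomes are bounded by $7K$.
- Both components of the same pair $\theta$ are correct under $P^\circ$.
- For every $t$, $E(e_t^2\mid H_t,A_t)$ is the same under $P^\circ$ and $P$.

A companion always exists. As in the wild bootstrap, replace $Y_t$ by $Y_t+(S_t-1)e_t$, where the $S_t$ are independent random signs. This replaces $e_t$ by $S_te_t$ and preserves the propensities. A law at which both models are correct is its own companion.

**Theorem 3** (Optimality instance by instance). *Assume (C1)–(C3) and that the propensity model is correct. Fix $M<\infty$. At least one of the following holds.*

*(A) $P^n(\hat d\ne\hat d^V)=o(1)$ and $\mathcal R_P(\hat d)\le\mathcal R_P(\hat d^V)+o(r_n)$.*

*(B) $\mathcal R_P(\hat d^V)=o(r_n)$, and for every companion $P^\circ$ there is a law $P'$ with the same propensities as $P$ such that*
$$
\sup_{d\in\mathcal D}\frac{\big|\{V_{P'}(d)-V_{P'}(d^\theta)\}-\{V_P(d)-V_P(d^\theta)\}\big|}{r_n+P\ell_d}=o(1), \tag{5}
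$$
*and every learner $\tilde d$ with $\mathcal R_{P^\circ}(\tilde d)\le Mn^{-2/3-\alpha}$ satisfies*
$$
\mathcal R_{P'}(\tilde d)\ge\mathcal R_P(\hat d)-o(r_n).
$$

**Remark 2.** Take $\alpha=1/3$. Either $\hat d$ is as good as value search, or every competitor with parametric regret at $P^\circ$ loses as much as $\hat d$ on a problem with the same regime comparisons. The law $P'$ does not depend on the competitor. For least-squares Q-learning, a companion has the same design as $P$ and satisfies (C1)–(C3) with enlarged constants. Both Q-learning and $\hat d$ are then eligible competitors for large enough $M$.

For a law $P_0$, let $\mathcal N_n(P_0)$ consist of the laws $(1+g)P_0$ that have the same propensities as $P_0$ and satisfy $\|g\|_\infty\le n^{-1/4}$ and $nP_0g^2\le L^2$.

**Theorem 4** (Exact price). *Assume (C1)–(C3) at $P_0$, with both working models correct. Then*
$$
\sup_{P\in\mathcal N_n(P_0)}\mathcal R_P(\hat d^V)=o(r_n).
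$$
*For every sufficiently large fixed $M$,*
$$
\inf_{\tilde d:\ \mathcal R_{P_0}(\tilde d)\le Mn^{-2/3-\alpha}}\ \sup_{P\in\mathcal N_n(P_0)}\mathcal R_P(\tilde d)=\omega_n(P_0)+o(r_n).
$$
*The learner $\hat d$ satisfies the constraint and attains this value.*

**Remark 3.** The infimum includes learners that know $P_0$, whereas $\hat d$ uses neither $P_0$ nor the margin constant.

**Remark 4.** The fallback $\hat d^V$ in (3) may be replaced by any learner $\check d$, for example a variance-optimized value search. The proof of Theorem 2(b) then gives $\mathcal R_P(\hat d)\le\mathcal R_P(\check d)+\omega_n(P)+o(r_n)$. Theorem 1 remains valid provided that $P^n\{R_P(\check d)>Lr_n\}=o(1/n)$.

## 4 An example

Consider a single-stage trial with equal randomization, a bounded scalar covariate and linear rules. Suppose that both models are correct, that the contrast is $\beta(x-x_0)$ with $\beta>0$, and that the residual variance is a constant $\sigma^2>0$. Let the covariate density $p$ be bounded, and continuous and positive at $x_0$.

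Only thresholds tending to $x_0$ contribute to (4). For the threshold $x_0+b$, as $b\to0$,
$$
\|\xi_d\|_{P_0}^2\sim4\sigma^2p(x_0)|b|,\qquad P_0\ell_d\sim\tfrac12\beta p(x_0)b^2 .
$$
Maximizing over $b$ gives
$$
\omega_n(P_0)\sim\Big\{\frac{27\alpha^2\sigma^4p(x_0)}{2\beta}\Big\}^{1/3}\Big(\frac{\log n}{n}\Big)^{2/3}.
$$
The price of regret $O(1/n)$ therefore has leading constant $\{3\sigma^4p(x_0)/(2\beta)\}^{1/3}$.

The constant increases strictly with $\alpha$. By Theorem 4, rule (3) with $\alpha<1/3$ cannot have regret $O(1/n)$ at $P_0$. Thus the coefficient $2/3$ of $\log n$ in the critical value cannot be lowered.

## 5 Discussion

A doubly robust learner can have the first-order regret of Q-learning, and Theorems 3 and 4 identify what it must give up. These results distinguish learners at the scale $(\log n/n)^{2/3}$. They do not rank value-search methods at the finer scale $n^{-2/3}$, where the choice of augmentation still matters.

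The number of stages and the VC dimension are fixed. Condition (C3) excludes limiting fitted contrasts that vanish with positive probability, and of our results only Theorem 2(a) applies there.

The theory is asymptotic, and no simulations are reported. The sequence $\eta_n$ was chosen to simplify the proofs, so practical use would require finite-sample calibration. The method also inherits the computational cost of value search.

## Appendix A: Preliminary bounds

Write $\eta=\eta_n$, $\epsilon=\sqrt\eta$ and $s=\{(2\alpha+\eta)L/n\}^{1/2}$. Thus $s\asymp r_n^{3/4}$ and $L/n=r_n^{3/2}$. Put
$$
D(d)=r_n+P\ell_d,\qquad \Gamma(d)=P\xi_d-P\ell_d,\qquad \phi_d=\xi_d/D(d).
$$
Under a correct propensity model, $\Gamma(d)=V_P(d)-V_P(d^\theta)$. For finitely supported $\lambda$, let $\phi_\lambda=\sum_d\lambda_d\phi_d$.

Define the seminorm $\|\psi\|_*=|\mathbb P_n\psi|+s\|\psi\|_n$. If $\|u\|_n\le s$, then $|\mathbb P_n\{(1-u)\psi\}|\le\|\psi\|_*$. Let $\mathcal K$ be the event that both requirements in (3) hold.

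Except for the bounds $C/n$ in Theorem 1 and $Cn^{-1/2}$ in Theorem 2(a), the proofs of Theorems 1–3 use the tail bound in (C2) only through
$$
P^n(\delta>n^{-2/5})\le n^{-2}. \tag{A.1}
$$

### A.1 Proof of Lemma 1

The terms involving $M_t$ telescope, leaving
$$
f_d=\sum_tw_t^dY_t+\sum_t\big[w_{t-1}^dQ_t\{H_t,d_t(H_t)\}-w_t^dQ_t(H_t,A_t)\big].
$$
With the true propensities, each bracket has conditional mean zero given $\mathcal F_t$. This proves (a).

For (b), $\xi_{d,t}$ is a function of $(H_t,A_t)$ times $e_t$, which gives the martingale property. Apply (1) with the true propensities in place of $\pi$. It shows that $V_P(d^\theta)-V_P(d)$ is the mean of the corresponding $\ell_d$. Changing the propensities multiplies each nonnegative term of $\ell_d$ by a factor in $[\kappa^T,\kappa^{-T}]$. ∎

### A.2 Empirical-process inequalities

Call a class $\mathcal G$ of functions bounded by $C$ *of VC type* if its $L_2$ covering numbers at radius $\rho\le1$ are at most $(C/\rho)^C$ under every probability measure. Sums, products and multiplication by scalars in $[0,1]$ preserve this property. For fixed $\theta$, the bounded classes indexed by regimes below are therefore of VC type.

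Suppose that all $f\in\mathcal G$ vanish outside a set $U$ and satisfy $Pf^2\le\sigma^2$. Corollary 5.1 of Chernozhukov et al. (2014), with envelope $CI_U$, gives
$$
E\sup_{\mathcal G}|(\mathbb P_n-P)f|\le C\big(\sigma\sqrt{\Lambda/n}+\Lambda/n\big),\qquad \Lambda=\log\{e+P(U)/\sigma^2\}. \tag{A.2}
$$
By Bousquet (2002), with probability at least $1-e^{-x}$ the supremum is at most twice its mean plus $C(\sigma\sqrt{x/n}+x/n)$.

Take $x=3L$ and a union bound over dyadic $\sigma\ge n^{-1/2}$, for both $f$ and $f^2$. With probability at least $1-n^{-2}$, all $f\in\mathcal G$ then satisfy
$$
|(\mathbb P_n-P)f|\le C\big(\|f\|_P\sqrt{L/n}+L/n\big),\qquad \big|\|f\|_n-\|f\|_P\big|\le C\sqrt{L/n}. \tag{A.3}
$$
We apply these inequalities to vectors coordinatewise.

### A.3 Consequences of the margin condition

Assume (C1), (A.1) and (C3). Let $N_d$ indicate that, for some $t$, the patient followed $d$ before stage $t$ and $d_t(H_t)\ne d_t^\theta(H_t)$. Then
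$$
|\xi_{d,t}|+\ell_d\le CN_d,\qquad \Delta N_d\le\ell_d .
$$
Hence $PN_d\le Kb+P\ell_d/b$ for every $b>0$. Also, $\hat d^Q$ can differ from $d^\theta$ only where the limiting contrast is at most $2\delta$ in absolute value. It follows that
$$
PN_d\le C(P\ell_d)^{1/2},\qquad \|\xi_d\|_P\le C(P\ell_d)^{1/4},\qquad P\ell_{\hat d^Q}\le C\delta^2 . \tag{A.4}
$$
In particular,
$$
|\phi_{d,t}|\le C/r_n,\qquad s\|\phi_d\|_P\le C. \tag{A.5}
$$

Let $\Omega$ be the event that $\delta\le n^{-2/5}$ and that (A.3) holds for the classes $\{N_d\}$, $\{\ell_d\}$, $\{\xi_d\}$ and $\{r_n(\phi_d-\phi_{d'})\}$. Then $P^n(\Omega^c)\le Cn^{-2}$.

**Lemma 2.** *On $\Omega$, for all $d\in\mathcal D$,*
$$
|(\mathbb P_n-P)\xi_d|+s\|\xi_d\|_n\le Cr_n^{3/4}D(d)^{1/4}, \tag{A.6}
$$
$$
\|\hat\xi_d-\hat\xi_{d^\theta}-\xi_d\|_*+|\mathbb P_n\hat\ell_d-P\ell_d|\le Cn^{-1/15}D(d), \tag{A.7}
$$
$$
\big|\hat V(d)-\hat V(d^\theta)-\Gamma(d)-(\mathbb P_n-P)\xi_d\big|\le Cn^{-1/15}D(d). \tag{A.8}
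$$

*Proof.* Inequalities (A.3) and (A.4) give (A.6) and $\mathbb P_nN_d\le CD(d)^{1/2}$.

For any working pair, the differences of the $\xi$ and $\ell$ terms between the fixed regimes $d$ and $d^\theta$ vanish when $N_d=0$. These differences are Lipschitz in the working pair. Thus
$$
|\hat\xi_{d,t}-\hat\xi_{d^\theta,t}-\xi_{d,t}|+|\hat\ell_d-\hat\ell_{d^\theta}-\ell_d|\le C\delta N_d .
$$
The $\|\cdot\|_*$ seminorm of the right side is at most $C\delta\{D(d)^{1/2}+s\}\le Cn^{-1/15}D(d)$.

Since $P\ell_d^2\le CP\ell_d$, (A.3) gives $|(\mathbb P_n-P)\ell_d|\le Cr_n^{1/4}D(d)$. Now take $d=\hat d^Q$, for which $\hat\ell_d=0$. With (A.4), the preceding bounds yield $\mathbb P_n\hat\ell_{d^\theta}\le Cn^{-1/15}r_n$. This proves (A.7), and (A.8) follows from (1) at $\hat\theta$. ∎

**Lemma 3.** *Suppose that $\Gamma(d)\le\bar r-P\ell_d/2$ for all $d\in\mathcal D$, where $r_n\le\bar r\le C(L^2/n)^{2/3}$. Then $D(\hat d^V)\le C\bar r$ on $\Omega$. If the propensity model is correct, then $\mathcal R_P(\hat d^V)=o(r_n)$.*

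*Proof.* The first claim follows from $\hat V(\hat d^V)\ge\hat V(d^\theta)$, (A.6) and (A.8).

For the second, every $d$ with $\Gamma(d)\ge0$ has $P\ell_d\le2\bar r$. By (A.8), on $\Omega$,
$$
R_P(\hat d^V)\le2\sup_{P\ell_d\le C\bar r}|(\mathbb P_n-P)\xi_d|+Cn^{-1/15}\bar r .
$$
Put $b=\bar r^{1/2}$. Partition the sample space into $U_0=\{\Delta\le b\}$ and $U_j=\{2^{j-1}b<\Delta\le2^jb\}$ for $1\le j\le CL$. We have $P(U_j)\le K2^jb$. If $P\ell_d\le C\bar r$, then $\Delta N_d\le\ell_d$ gives $P(N_dI_{U_j})\le C2^{-j}b$.

Applying (A.2) on each $U_j$ bounds the expected supremum by
$$
C\sum_{j\le CL}\Big[\{2^{-j}b(j+1)/n\}^{1/2}+(j+1)/n\Big]\le C\bar r^{1/4}n^{-1/2}+CL^2/n .
$$
This is $O(n^{-2/3}L^{1/3})=o(r_n)$. Regret is bounded, so $\Omega^c$ contributes $O(n^{-2})$. ∎

## Appendix B: Proof of Theorem 1

Here $P\phi_\lambda=0$, and $\sum_t\phi_{\lambda,t}$ has variance $\|\phi_\lambda\|_P^2$.

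*Step 1: a covering bound that does not grow with $n$.* For $\rho\in(0,1)$, let $U=\{\Delta\le b\}$ with $b=C_1r_n^{1/2}/\rho^2$. For a sufficiently large constant $C_1$,
$$
s^2\|\phi_dI_{U^c}\|_P^2\le\frac{Cs^2P\ell_d}{bD(d)^2}\le\frac{Cs^2}{br_n}\le\frac{\rho^2}9 .
$$
The class $\{r_n\phi_d\}$ is of VC type, and $(s/r_n)P(U)^{1/2}\le C/\rho$. Cover this class under $P(\cdot\mid U)$ at radius $\rho^2/C$. We obtain $k\le(C/\rho)^C$ regimes $d_1,\dots,d_k$ such that each $d$ has an index $j(d)$ with $s\|\phi_d-\phi_{d_{j(d)}}\|_P\le\rho$.

Take $\rho=\eta^2$. By (A.3) and (A.5), on $\Omega$,
$$
\|\phi_d-\phi_{d_{j(d)}}\|_*\le C\eta^2,\qquad \|\phi_{d_j}\|_*\le C. \tag{B.1}
$$

*Step 2: a tail bound with the sharp exponent.* Fix $\lambda$ supported on $d_1,\dots,d_k$ with $\|\lambda\|_1\le1$. By Bernstein's inequality and (A.5),
$$
\mathbb P_n\phi_\lambda\le s\|\phi_\lambda\|_P+Cs^2/r_n
$$
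with probability at least $1-e^{-ns^2/2}$. Applying (A.3) to the single vector $r_n\phi_\lambda$ gives, with probability at least $1-Cn^{-2}$,
$$
s\big|\|\phi_\lambda\|_n-\|\phi_\lambda\|_P\big|\le Cr_n^{1/2}. \tag{B.2}
$$

Take a union bound over an $\eta^2$-net of the unit $\ell_1$ ball in $\mathbb R^k$. Its size is at most $(3/\eta^2)^k\le\exp(\eta^{-C})$. Together with (B.1), this yields
$$
\max_{\|\lambda\|_1\le1}\{\mathbb P_n\phi_\lambda-s\|\phi_\lambda\|_n\}\le C\eta^2. \tag{B.3}
$$
The probability that (B.3) or $\Omega$ fails is at most
$$
\exp(\eta^{-C})\{n^{-\alpha}e^{-\eta L/2}+Cn^{-2}\}\le n^{-\alpha}L^{-2},
$$
because $\eta^{-C}=(\log L)^C$ and $\eta L=L/\log L$.

*Step 3: feasible weights.* Work on $\Omega$ and (B.3). By the minimax theorem, the left side of (B.3) equals
$$
\min_{\|u\|_n\le s}\ \max_{j\le k}\big|\mathbb P_n\{(1-u)\phi_{d_j}\}\big|.
$$
For a minimizing $u$, (B.1) gives $|\mathbb P_n\{(1-u)\xi_d\}|\le C\eta^2D(d)$ for every $d\in\mathcal D$.

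By (A.3) and (A.4),
$$
\|\xi_{\hat d^Q}\|_*\le C(s\delta^{1/2}+L/n)\le Cn^{-1/30}r_n.
$$
Since $\hat\xi_{\hat d^Q}=0$, (A.7) at $\hat d^Q$ gives a bound of the same order for $\|\hat\xi_{d^\theta}\|_*$. Using (A.7) again,
$$
|\mathbb P_n\{(1-u)\hat\xi_d\}|\le C\eta^2D(d)\le\eta(r_n+\mathbb P_n\hat\ell_d).
$$
Thus $J_n\le ns^2=(2\alpha+\eta)L$.

*Step 4: regret.* We have $\Gamma(d)=-P\ell_d$. On $\Omega$, (A.4), (A.6) and (A.8) show that $\max_d\hat V(d)-\hat V(\hat d^Q)\le Cr_n<n^{-1/2}$. Hence $P^n(\mathcal K^c)\le n^{-\alpha}L^{-2}$.

By (A.4) and Lemmas 1(b) and 3, both $\hat d^Q$ and $\hat d^V$ have regret at most $Cr_n$ on $\Omega$. Therefore
$$
|\mathcal R_P(\hat d)-\mathcal R_P(\hat d^Q)|\le Cr_nn^{-\alpha}L^{-2}+Cn^{-2}=o(n^{-2/3-\alpha}).
$$
Finally, $\mathcal R_P(\hat d^Q)\le CE\delta^2\le C/n$. ∎

## Appendix C: Proofs of Theorems 2 and 3

**Lemma 4.** *Let $P^\circ$ have outcomes bounded by $7K$ and satisfy (C3), with both components of $\theta$ correct. Let $\psi$ be a finite linear combination of the $\xi_d$, and put $g=\sum_t\psi_t$. Suppose that $\|\psi\|_{P^\circ}\le(1-\epsilon)s$ and $\|g\|_\infty\le n^{-1/4}$. Then $P'=(1+g)P^\circ$ belongs to $\mathcal N_n(P^\circ)$, and*
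$$
\Gamma'(d):=V_{P'}(d)-V_{P'}(d^\theta)=\langle\psi,\xi_d\rangle_{P^\circ}-P^\circ\{(1+g)\ell_d\}. \tag{C.1}
$$
*Every learner with $\mathcal R_{P^\circ}(\tilde d)\le Mn^{-2/3-\alpha}$ satisfies $\mathcal R_{P'}(\tilde d)\ge R_{P'}(d^\theta)-o(r_n)$.*

*Proof.* Under $P^\circ$, $g$ has mean zero, and $E(g\mid\mathcal F_t,A_t)=\sum_{j<t}\psi_j$ is $\mathcal F_t$-measurable. So $P'$ is a law with unchanged propensities. Orthogonality of martingale differences gives $P^\circ g^2=\|\psi\|^2_{P^\circ}$. With (1) and Lemma 1(a), it also gives (C.1).

Under $P'^n$, the log likelihood ratio against $(P^\circ)^n$ has variance at most $CL$. Its mean is at most
$$
\tfrac12n(1-\epsilon)^2s^2(1+Cn^{-1/4})\le(1-\epsilon)\alpha L,
$$
because $\eta=\epsilon^2$.

Let $B=\{R_{P^\circ}(\tilde d)>n^{-2/3}\}$. By Markov's inequality, $B$ has probability at most $Mn^{-\alpha}$ under $P^\circ$. Split according to whether the likelihood ratio exceeds $n^{(1-\epsilon/2)\alpha}$. Chebyshev's inequality gives
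$$
P'^n(B)\le Mn^{-\epsilon\alpha/2}+C/(\epsilon^2L)=o(1).
$$

Since $R_{P^\circ}(d)=P^\circ\ell_d$, (A.4) and (C.1) imply
$$
\Gamma'(d)\le CsR_{P^\circ}(d)^{1/4}-R_{P^\circ}(d)/2 .
$$
Thus $\Gamma'(\tilde d)\le Cr_n$ always, and $\Gamma'(\tilde d)\le Csn^{-1/6}=o(r_n)$ outside $B$. Take expectations in $R_{P'}(\tilde d)=R_{P'}(d^\theta)-\Gamma'(\tilde d)$. ∎

### Proof of Theorem 3

On $\Omega\cap\mathcal K$, let $u$ attain (2), so that $\|u\|_n\le s$. Use its constraints at $d$ and at $d^\theta$, together with (A.7). This gives
$$
|\mathbb P_n\{(1-u)\phi_d\}|\le3\eta\qquad\text{for all }d\in\mathcal D. \tag{C.2}
$$
By (A.6), it follows that $|P\xi_d|\le Cr_n^{3/4}D(d)^{1/4}+3\eta D(d)$. Hence $\sup_d\Gamma(d)\le Cr_n$ and $\Gamma(\hat d^Q)\ge-Cr_n$, so
$$
R_P(\hat d^Q)\le Cr_n\quad\text{on }\Omega\cap\mathcal K. \tag{C.3}
$$
We distinguish two cases according to
$$
\Psi=\sup_{\|\lambda\|_1\le1}\{P\phi_\lambda-s\|\phi_\lambda\|_P\}.
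$$

*Case A: $\Psi>\epsilon$.* Fix $\lambda$ for which the expression in braces exceeds $\epsilon$. Inequality (B.2) does not require a correct outcome model. When it holds on $\Omega\cap\mathcal K$, (C.2) forces $(P-\mathbb P_n)\phi_\lambda\ge\epsilon/2$.

By (A.5), the variance of $\mathbb P_n\phi_\lambda$ is at most $C/L$. Therefore $P^n(\mathcal K)\le C/(\epsilon^2L)=o(1)$. Combining this with (C.3) proves (A).

*Case B: $\Psi\le\epsilon$.* By homogeneity,
$$
|P\phi_\lambda|\le s\|\phi_\lambda\|_P+\epsilon\|\lambda\|_1\quad\text{for every }\lambda. \tag{C.4}
$$
In particular,
$$
\Gamma(d)\le s\|\xi_d\|_P+\epsilon D(d)-P\ell_d\le Cr_n-P\ell_d/2. \tag{C.5}
$$
Lemma 3 gives $\mathcal R_P(\hat d^V)=o(r_n)$. On $\Omega$, (A.4) and (C.4) give
$$
|\Gamma(\hat d^Q)|\le C(s\delta^{1/2}+\epsilon r_n+\delta^2)=o(r_n).
$$
Consequently,
$$
\mathcal R_P(\hat d)\le\mathcal R_P(\hat d^Q)+\mathcal R_P(\hat d^V)\le R_P(d^\theta)+o(r_n). \tag{C.6}
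$$

We now construct $P'$. Choose a finite $\epsilon$-net $\phi_{d_1},\dots,\phi_{d_m}$ of $\{\phi_d\}$ in $\|\cdot\|_P$; its size plays no role. Over $\lambda$ supported on this net, minimize
$$
\tfrac12\|\phi_\lambda\|_P^2-P\phi_\lambda+2\epsilon\|\lambda\|_1 .
$$
The objective is coercive by (C.4), so a minimizer exists. Its optimality conditions give
$$
|P\phi_{d_j}-\langle\phi_\lambda,\phi_{d_j}\rangle_P|\le2\epsilon,\qquad
\|\phi_\lambda\|_P^2=P\phi_\lambda-2\epsilon\|\lambda\|_1. \tag{C.7}
$$
Together with (C.4), the second relation yields $\|\phi_\lambda\|_P^2+\epsilon\|\lambda\|_1\le s\|\phi_\lambda\|_P$. Thus $\|\phi_\lambda\|_P\le s$ and $\|\lambda\|_1\le s^2/\epsilon$.

Put $\psi=(1-\epsilon)\phi_\lambda$. By (A.5), its coordinates are bounded by $Cr_n^{1/2}/\epsilon=o(n^{-1/4})$, also when outcomes range over $[-7K,7K]$. Each $\xi_{d,t}$ is a function of $(H_t,A_t)$ times $e_t$. Hence the inner products of the $\xi_d$ agree under $P$ and any companion $P^\circ$. So do the means of the $\ell_d$ and the law of $\Delta$. Lemma 4 therefore applies and defines $P'$.

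The first relation in (C.7), the net property and (A.5) give
$$
\sup_{d\in\mathcal D}|P\phi_d-\langle\psi,\phi_d\rangle_P|\le C\epsilon .
$$
By (C.1), $|\Gamma'(d)-\Gamma(d)|\le C\epsilon D(d)$, which proves (5).

By (C.5), the supremum in $R_P(d^\theta)=\sup_d\Gamma(d)$ may be restricted to $D(d)\le Cr_n$. Hence $R_{P'}(d^\theta)\ge R_P(d^\theta)-o(r_n)$. Lemma 4 and (C.6) complete the proof of (B). ∎

### Proof of Theorem 2

By (3), $\hat d$ maximizes $\hat V$ to within $n^{-1/2}$. By Lemma 1(a),
$$
\sup_d|\hat V(d)-V_P(d)|\le\sup_d|(\mathbb P_n-P)f_d|+C\delta .
$$
The right side has mean at most $Cn^{-1/2}$ by (A.2) and (C2). This proves (a).

For (b), (A.4) and $d^\theta\in\mathcal D$ give $0\le\omega_n(P)\le Cr_n$. The probability bound follows from (C.3). The regret bound holds in Case A by Theorem 3.

In Case B, restrict (C.5) to $D(d)\le Cr_n$ and use $s=\{1+O(\eta)\}(2\alpha L/n)^{1/2}$. This gives $R_P(d^\theta)\le\omega_n(P)+o(r_n)$. Now apply (C.6). ∎

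## Appendix D: Proof of Theorem 4

Keep $\theta$ fixed at the limit associated with $P_0$.

*Upper bound.* Theorem 1 shows that $\hat d$ satisfies the constraint for large $M$. Let $P=(1+g)P_0\in\mathcal N_n(P_0)$. Conditions (C1) and (C3) hold at $P$ with $2K$ in place of $K$. By the Cauchy–Schwarz inequality,
$$
P^n(\delta>n^{-2/5})\le(1+P_0g^2)^{n/2}\big(Ke^{-n^{1/10}/K}\big)^{1/2}\le n^{-2}.
$$
Thus (A.1) holds, and Theorem 2(b) applies.

Since $P_0\xi_d=0$, (A.4) gives
$$
\Gamma(d)\le CLn^{-1/2}(P\ell_d)^{1/4}-P\ell_d\le C(L^2/n)^{2/3}-P\ell_d/2 .
$$
Lemma 3 now gives $\mathcal R_P(\hat d^V)=o(r_n)$.

Passing from $P_0$ to $P$ multiplies $\|\xi_d\|^2$ and the mean of $\ell_d$ by factors in $[1-n^{-1/4},1+n^{-1/4}]$. Under either law, the supremum in (4) may be restricted to $P_0\ell_d\le Cr_n$. Hence $\omega_n(P)=\omega_n(P_0)+o(r_n)$, which proves the upper bound.

*Lower bound.* There is nothing to prove if $\omega_n(P_0)\le\epsilon r_n$. Otherwise, choose $d$ attaining (4) at $P_0$ to within $\epsilon r_n/2$. Then $P_0\ell_d\le Cr_n$ and $\epsilon r_n/2\le s\|\xi_d\|_{P_0}\le Cr_n$. Set
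$$
\psi=(1-\epsilon)s\,\xi_d/\|\xi_d\|_{P_0}.
$$
Its coordinates are bounded by $Cs^2/(\epsilon r_n)=o(n^{-1/4})$. Lemma 4, with $P^\circ=P_0$, gives $P'\in\mathcal N_n(P_0)$ with
$$
R_{P'}(d^\theta)\ge\Gamma'(d)\ge(1-\epsilon)s\|\xi_d\|_{P_0}-(1+n^{-1/4})P_0\ell_d\ge\omega_n(P_0)-o(r_n).
$$
By the last assertion of Lemma 4, every learner satisfying the constraint has expected regret at least $\omega_n(P_0)-o(r_n)$ at $P'$. ∎

## References

Athey S and Wager S (2021). Policy learning with observational data. *Econometrica*, 89:133–161.

Bennett A and Kallus N (2020). Efficient policy learning from surrogate-loss classification reductions. arXiv:2002.05153.

Bickel PJ (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics*, 12:864–879.

Bousquet O (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

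Brown LD and Low MG (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535.

Chernozhukov V, Chetverikov D, and Kato K (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42:1564–1597.

Elmachtoub AN, Lam H, Zhang H, and Zhao Y (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. arXiv:2304.06833.

Fang Y, Ridder G, and Xie H (2026). Improving on a lottery: efficient estimation of optimal assignment rules. arXiv:2512.19230.

Hu Y, Kallus N, and Mao X (2022). Fast rates for contextual linear optimization. *Management Science*, 68:4236–4245.

Kim J and Pollard D (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Kitagawa T and Tetenov A (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86:591–616.

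Lepski OV and Spokoiny VG (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Annals of Statistics*, 25:2512–2546.

Mo W and Liu Y (2022). Efficient learning of optimal individualized treatment rules for heteroscedastic or misspecified treatment-free effect models. *Journal of the Royal Statistical Society, Series B*, 84:440–472.

Murphy SA (2005). A generalization error for Q-learning. *Journal of Machine Learning Research*, 6:1073–1097.

Owen AB (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Pan Y and Zhao Y-Q (2021). Improved doubly robust estimation in learning optimal individualized treatment rules. *Journal of the American Statistical Association*, 116:283–294.

Qian M and Murphy SA (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210.

Thomas PS, Theocharous G, and Ghavamzadeh M (2015). High confidence policy improvement. *Proceedings of the 32nd International Conference on Machine Learning*.

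Zhang B, Tsiatis AA, Laber EB, and Davidian M (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, 68:1010–1018.

Zhang B, Tsiatis AA, Laber EB, and Davidian M (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. *Biometrika*, 100:681–694.

Zhang Y, Luo S, Geng Z, and He Y (2025). Covariate balancing value estimation for optimal individualized treatment rules. arXiv:2510.12321.

Zhao Y-Q, Zeng D, Rush AJ, and Kosorok MR (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118.

Zubizarreta JR (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110:910–922.
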